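\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\oC}{\overline{C}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\oF}{\overline{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\begin{center}
{\bf THE RANDOM WEIGHTS THAT PRESERVE THE ONE BIG JUMP PROPERTY\\ OF RANKED FR\'ECHET AND GUMBEL RISKS}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\bigskip

\begin{quote}
\noindent\textbf{Abstract.}
We study randomly weighted sums of the order statistics of finitely many non-negative risks whose maximum is unbounded and attracted to a Fr\'echet or the Gumbel law. The weight of the maximum is positive. Otherwise the weights may be unbounded, of either sign and dependent on each other. For weights independent of the risks, we find necessary and sufficient conditions for the ``one big jump'' approximation to hold for all portfolios with a given tail whose unweighted sum is tail equivalent to their maximum. We do the same for the class of Gumbel portfolios obeying the Mitra-Resnick conditions, with auxiliary function bounded away from zero. For a constant leading weight, the second criterion reduces to an exponential moment condition. A third theorem gives sufficient conditions when the remaining weights depend on the risks. It extends the theorems of Asimit, Hashorva and Kortschak, and it admits an unbounded leading weight in the Gumbel case.

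\noindent\textit{Keywords and phrases}: Max-domain of attraction; Max-sum equivalence; Mitra-Resnick conditions; Order statistics; Random weights.
\end{quote}

\section{Introduction}

Let $\bX=(X_1,\ldots,X_n)$, $n\ge2$, be a portfolio of non-negative, possibly dependent risks, ranked as $X_{1,n}\ge\cdots\ge X_{n,n}$. Let $\bC=(C_1,\ldots,C_n)$ be real random weights with $C_1>0$. Our subject is the right tail of
\[
L(\bC)=\sum_{i=1}^n C_iX_{i,n}.
\]
Such sums describe largest claims reinsurance in which each ranked claim is discounted, or only partly recovered, at a random rate. We ask when the tail is governed by the single term $C_1X_{1,n}$.

For the unweighted sum of Gumbel risks, sufficient conditions are due to Mitra and Resnick (2009). Random weights were treated by Asimit, Hashorva and Kortschak (2014), cited below as AHK. In the Fr\'echet case they need a moment of $C_1$ of order larger than the tail index. In the Gumbel case they need weighted Mitra-Resnick conditions and a bounded $C_1$, whose law has at its upper endpoint either an isolated atom (Model~A) or a regularly varying tail (Model~B). They leave aside unbounded $C_1$ as less tractable. Hashorva and Li (2015) allow real-valued risks, incomparable margins and certain long-tailed laws, for bounded weights that are independent of the risks and have $C_1$ bounded away from zero. For the unranked sums $\sum_iC_iX_i$, unbounded weights without moment assumptions appear in Tang and Yuan (2014) for independent subexponential risks, and in Cheng (2014) and Gao \textit{et al.} (2026) for dependent risks with dominatedly varying tails. All these results give sufficient conditions.

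We determine exactly which weights, independent of the risks, are admissible for two classes of portfolios. The first class consists of all portfolios whose unweighted sum has the one big jump property, so it is the largest class on which a theorem covering $\bC=(1,\ldots,1)$ can hold. There the decisive quantity is the largest of the averages $(C_1+\cdots+C_k)/k$. The second class is that of Mitra and Resnick, which tolerates more weights. In both cases necessity refers to the whole class, and an individual portfolio may admit further weights. We then let $C_2,\ldots,C_n$ depend on the risks, as AHK do, and weaken their assumptions on $C_1$.

Throughout, $F$ is a distribution function (df) on $[0,\infty)$ with unbounded support, $\oF=1-F$, and limits are taken as $t\to\infty$ unless stated otherwise. We assume that $F$ lies in one of the following two max-domains of attraction, and attach to it functions $a$ and $G$.
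\begin{itemize}
\item \textit{Fr\'echet case}: $\oF$ is regularly varying with index $-\alpha<0$. Put $a(t)=t$ and $G(s)=(1+s)^{-\alpha}$, $s>-1$.
\item \textit{Gumbel case}: put $G(s)=e^{-s}$, $s\in\mathbb R$, and let $a$ be the auxiliary function of the von Mises representation (Resnick, 1987, Section~1.1). We take $a$ positive and continuous on $[0,\infty)$. Then $\oF(t)\exp(\int_0^t ds/a(s))$ has a finite positive limit, $a(t)=o(t)$, and $a(t+sa(t))/a(t)\to1$ locally uniformly in $s$.
\end{itemize}
In both cases $a(t)\le t$ for large $t$, and
\begin{equation}\label{mda}
\oF(t+sa(t))/\oF(t)\to G(s)
\end{equation}
locally uniformly on the domain of $G$. By monotonicity the convergence is uniform on $[0,\infty)$. In the Gumbel case, $\oF(rt)=o(\oF(t))$ for $r>1$.

The theorems are stated in Section~\ref{main}. Section~\ref{appl} makes them explicit for several insurance models, and Section~\ref{proofs} contains the proofs.

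\section{Main Results}\label{main}

Fix $\lambda\in(0,\infty)$. All portfolios are assumed to satisfy
\begin{equation}\label{max}
\P(X_{1,n}>t)\sim\lambda\oF(t).
\end{equation}
Call the risks asymptotically independent if $\P(X_{2,n}>t)=o(\oF(t))$. For such risks \eqref{max} is equivalent to $\sum_i\P(X_i>t)\sim\lambda\oF(t)$. In the setting of AHK, $F$ is the df of $X_1$, $\P(X_i>t)/\oF(t)\to\lambda_i$ and $\lambda=\sum_i\lambda_i$.

Let $Z$ have df $F$ and be independent of $\bC$, and put $H(t)=\P(C_1Z>t)$. The approximation in question is
\begin{equation}\label{obj}
\P(L(\bC)>t)\sim\P(C_1X_{1,n}>t)\sim\lambda H(t).
\end{equation}
With $T_1=0$ and $T_k=C_2+\cdots+C_k$, define
\[
\oC=\max_{1\le k\le n}\frac{C_1+T_k}{k},\qquad D=\max_{1\le k\le n}T_k,\qquad \tC=\max_{2\le i\le n}|C_i|.
\]
Then $D\ge0$ and $C_1\le\oC\le C_1+D\le n\oC$.

Let $\cJ$ be the class of portfolios satisfying \eqref{max} and
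\[
\P(X_1+\cdots+X_n>t)\sim\P(X_{1,n}>t).
\]
Its members are asymptotically independent by Lemma~\ref{Lgrid} below. In the Fr\'echet case the converse holds as well, because $\P(\sum_iX_i>t)\le\P(X_{1,n}>(1-\ve)t)+\P(X_{2,n}>\ve t/n)$.

\begin{theorem}\label{ThJ}
In both the Fr\'echet and the Gumbel case, $\P(L(\bC)>t)\sim\lambda H(t)$ holds for every $\bX\in\cJ$ independent of $\bC$ if and only if
\begin{gather}
\P(\oC>\delta t)=o(H(t))\quad\text{for all }\delta>0,\label{C1}\\
\P(\oC Z>t)=O(H(t)),\label{C2}\\
\lim_{r\to\infty}\limsup_{t\to\infty}\P\big(\tC>rC_1\,\big|\,C_1Z>t\big)=0.\label{C3}
\end{gather}
Under these conditions every such $\bX$ satisfies \eqref{obj} and
\begin{equation}\label{sym}
\P\big(\{L(\bC)>t\}\,\triangle\,\{C_1X_{1,n}>t\}\big)=o(H(t)).
\end{equation}
For non-negative weights, \eqref{C3} follows from \eqref{C1} and \eqref{C2}.
\end{theorem}

\noindent\textbf{Remark 1:} a) Condition \eqref{C1} contains
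\begin{equation}\label{C0}
\P(C_1>\delta t)=o(H(t))\quad\text{for all }\delta>0.
\end{equation}
This condition comes from the theory of subexponential products (Cline and Samorodnitsky, 1994, and Tang, 2006). Tang and Yuan (2014) and Cheng (2014) use it as a sufficient condition for unranked sums. As noted by Tang (2006), it holds if $C_1$ is bounded, or if $\P(C_1>vt)=o(\P(C_1>t))$ for some $v>1$. Indeed, $H(t)\ge\oF(v/\delta)\P(C_1>\delta t/v)$. It may also hold with $\E C_1^\alpha=\infty$: if $C_1$ and $Z$ both have tail $t^{-\alpha}$, $t\ge1$, then $H(t)=t^{-\alpha}(1+\alpha\log t)$.

b) For signed weights \eqref{C3} cannot be omitted. In the Gumbel case, let $n=2$, let $C_1$ be uniform on $(0,1)$ and let $C_2=-1/(1-C_1)$. Then $\oC=C_1$, so \eqref{C1} and \eqref{C2} hold. But \eqref{C3} fails, because $C_1$ tends to $1$ in probability given $C_1Z>t$.

\medskip
In the Gumbel case, let $\cM$ be the class of portfolios satisfying \eqref{max} and
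\begin{align}
\P(X_{1,n}>t,\ X_{2,n}>xa(t))&=o(\oF(t))\quad\text{for all }x>0,\label{MR1}\\
\P(X_{2,n}>Ka(t))&=o(\oF(t))\quad\text{for some }K>0.\label{MR2}
\end{align}
These are the pairwise conditions of Mitra and Resnick (2009), written in terms of order statistics. It is known that $\cM\subset\cJ$; see Hashorva and Li (2015, Theorem~3.1). If $\liminf a(t)=0$, then \eqref{MR2} forces $X_{2,n}=0$ almost surely. Outside this degenerate case put
\[
b(t)=\inf_{s\ge t}a(s),\qquad q(t)=a(t)/b(t).
\]
The function $b$ is positive, continuous and non-decreasing on $[0,\infty)$.

\begin{theorem}\label{ThM}
Consider the Gumbel case with $\liminf a(t)>0$. Then $\P(L(\bC)>t)\sim\lambda H(t)$ holds for every $\bX\in\cM$ independent of $\bC$ if and only if \eqref{C1} holds and
\begin{gather}
\P\big(C_1Z+KDb(Z)>t\big)=O(H(t))\quad\text{for all }K>0,\label{D2}\\
\lim_{r\to\infty}\limsup_{t\to\infty}\P\big(\tC>C_1\max\{r,\delta q(t/C_1)\}\,\big|\,C_1Z>t\big)=0\quad\text{for all }\delta>0.\label{D3}
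\end{gather}
Under these conditions every such $\bX$ satisfies \eqref{obj} and \eqref{sym}.
\end{theorem}

\noindent\textbf{Remark 2:} For Log-normal and Gamma laws, and for Weibull laws with shape at most $1$, we have $b(t)\sim a(t)$. Then $q$ is bounded and \eqref{D3} is the same as \eqref{C3}. Neither theorem assumes that $C_1Z$ belongs to a max-domain of attraction.

\medskip
We finally allow $C_2,\ldots,C_n$ to depend on $C_1$ and on the risks in any way.

\begin{theorem}\label{ThD}
Assume \eqref{max} and \eqref{C0}, and let $C_1$ be independent of $X_{1,n}$. Put $V=\max_{2\le i\le n}|C_i|X_{i,n}$.
\begin{enumerate}
\item[i)] In the Fr\'echet case, $\P(V>t)=o(H(t))$ is sufficient for \eqref{obj}, and it is necessary if the weights are non-negative. It remains sufficient if $\oF$ is slowly varying.
\item[ii)] In the Gumbel case, \eqref{obj} holds if, for all $x>0$ and some $K>0$,
\begin{gather}
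\P(C_1X_{1,n}>t,\ V>xa(t))=o(H(t)),\qquad \P(V>Ka(t))=o(H(t)),\label{wMR}\\
H(t-xa(t))=O(H(t)).\label{shift}
\end{gather}
Condition \eqref{shift} holds for every $C_1>0$ if there are constants $A,x_0>0$ with
\begin{equation}\label{rega}
A^{-1}\le a(y)/a(x)\le Ay/x,\qquad y\ge x\ge x_0.
\end{equation}
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark 3:} a) Part i) contains Theorem~2.1 of AHK. Their hypotheses give asymptotic independence (their Remark~1c), and hence \eqref{max}. Their moment assumption gives $H(t)\sim\E C_1^\alpha\,\oF(t)$ by the lemma of Breiman (1965), and then \eqref{C0} by Markov's inequality. Their joint tail condition gives $\P(V>t)=o(H(t))$. In their Theorem~2.2 the last relation comes from their Lemma~4.2.

b) Part ii) contains Theorem~2.3 of AHK, with $C_1X_1$ in its conclusion read as a product of independent factors. There $C_1\le1$, so \eqref{C0} is trivial, and \eqref{shift} follows under Model~A or B from their Lemma~4.1. Put $C^*=\max_i|C_i|$. For $\eta>0$,
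\[
\P(X_{2,n}>t)\le\P(C_1\le\eta)\P(X_{1,n}>t)+\P(C^*X_{2,n}>\eta t),
\]
and the last term is $o(\oF(t))$ by their second joint tail condition. This gives \eqref{max}. Their two joint tail conditions then give \eqref{wMR}, since $V\le C^*X_{2,n}$.

c) The laws in Remark~2 satisfy \eqref{rega}. For them, Models~A and B can therefore be replaced by \eqref{C0}. This admits every bounded $C_1$ and, for instance, a Log-normal or Gamma distributed $C_1$.

\section{Applications}\label{appl}

In this section the weights are independent of the risks. We call $\bC$ \textit{admissible} for a class if \eqref{obj} holds for all its members.

Suppose first that the largest claim is paid in full. The two criteria then no longer involve $F$, and they show how far apart the two classes are.

\begin{cor}\label{Cconst}
Consider the Gumbel case and let $C_1=1$.
\begin{enumerate}
\item[i)] $\bC$ is admissible for $\cJ$ if and only if $C_1+\cdots+C_k\le k$ almost surely for all $k\le n$.
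\item[ii)] If $\liminf a(t)>0$, then $\bC$ is admissible for $\cM$ if and only if $\E e^{KD}<\infty$ for all $K>0$.
\end{enumerate}
\end{cor}

Thus, when $C_1=1$, Gaussian weights $C_2,\ldots,C_n$ are admissible for $\cM$. An exponentially distributed $C_2$ is not, even if $F$ is Log-normal.

Next take the reinsurance default model of AHK. Here $C_i\in[0,1]$ is the unrecovered fraction of the $i$th largest claim, and $C_1$ is Beta distributed, so that Model~B applies. In this model the Mitra-Resnick conditions can be replaced by membership of $\cJ$. The same is true for identically distributed discount factors.

\begin{cor}\label{Crec}
In both the Fr\'echet and the Gumbel case the following hold.
\begin{enumerate}
\item[i)] If all weights lie in $[0,1]$, and $C_1$ follows Model~A or B with upper endpoint $1$, then $\bC$ is admissible for $\cJ$.
\item[ii)] Positive, identically distributed weights are admissible for $\cJ$ if and only if \eqref{C0} holds.
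\end{enumerate}
\end{cor}

For example, independent Weibull risks with $\oF(t)=\exp(-t^\beta)$, $0<\beta<1$, are subexponential, so they belong to $\cJ$ with $\lambda=n$. They violate \eqref{MR2}, as Mitra and Resnick (2009, Section~3) observed. Corollary~\ref{Crec} nevertheless gives $\P(L(\bC)>t)\sim n\P(C_1X_1>t)$, both for Beta recovery rates and for identically distributed Log-normal discount factors.

Finally, multivariate Log-normal risks with correlations in $(-1,1)$ belong to $\cM$, with $F$ the heaviest margin and $\lambda$ its multiplicity (Hashorva and Li, 2015, Example~4.1). The next result applies to such risks under Log-normal discounting.

\begin{cor}\label{Clog}
Let $F$ be Log-normal, and let each $\log C_i$ be normal with variance $s_i^2>0$, the joint law of the weights being arbitrary. Then $\bC$ is admissible for $\cM$ if and only if $s_i^2\le s_1^2$ for all $i$.
\end{cor}

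\section{Further Results and Proofs}\label{proofs}

We prove four lemmas, then the theorems and the corollaries. Write $M=X_{1,n}$, $Y=X_{2,n}$ and $S=\sum_iX_i$. The first lemma is the standard way of using \eqref{C0}.

\begin{lem}\label{Lmix}
Assume \eqref{C0}. If $f$ is bounded and measurable and $f(t)/\oF(t)\to\ell\in[0,\infty)$, then $\E f(t/C_1)/H(t)\to\ell$. In particular:
\begin{enumerate}
\item[i)] $\P(C_1M>t)\sim\lambda H(t)$ if $M$ is independent of $C_1$;
\item[ii)] $H(rt)/H(t)$ tends to $r^{-\alpha}$ for $r>0$ in the Fr\'echet case, and to $0$ for $r>1$ in the Gumbel case.
\end{enumerate}
\end{lem}

\begin{proof}
For $\eta>0$ there are $A$ and $x_0$ such that $|f(x)-\ell\oF(x)|\le\eta\oF(x)+A\mathbf 1\{x<x_0\}$ for all $x>0$. Substitute $x=t/C_1$, take expectations and use \eqref{C0}.
\end{proof}

The next lemma, applied to $U=M$ and $R=S-M$, shows that every portfolio in $\cJ$ satisfies \eqref{MR1}, in both domains of attraction.

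\begin{lem}\label{Lgrid}
Let $U,R\ge0$, and let the tail of $U$ satisfy \eqref{mda} in place of $\oF$. If $\P(U+R>t)\sim\P(U>t)$, then $\P(U>t,\ R>\ve a(t))=o(\P(U>t))$ for all $\ve>0$.
\end{lem}

\begin{proof}
Put $t_j=t+j\ve a(t)$. If $t_{j-1}<U\le t_j$ and $R>\ve a(t)$, then $U\le t_j<U+R$. Hence, for fixed $m$,
\begin{align*}
\P(U>t,\ R>\ve a(t))&\le\sum_{j=1}^m\big[\P(U+R>t_j)-\P(U>t_j)\big]+\P(U>t_m)\\
&=(G(m\ve)+o(1))\P(U>t).
\end{align*}
Now let $m\to\infty$.
\end{proof}

The main tool is an error bound that is uniform over \textit{all} deterministic weight vectors $\bc$ with $c_1>0$. Let $\overline c,d,\widetilde c$ be the corresponding values of $\oC,D,\tC$. With $X_{n+1,n}=0$, summation by parts gives $L(\bc)=\sum_k(c_1+\cdots+c_k)(X_{k,n}-X_{k+1,n})$. The first two of the following bounds result, and the third is immediate:
\begin{equation}\label{abel}
L(\bc)\le\overline cS,\qquad L(\bc)\le c_1M+dY,\qquad |L(\bc)-c_1M|\le n\widetilde cY.
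\end{equation}
We treat Theorems~\ref{ThJ} and \ref{ThM} together, with these conventions for a fixed portfolio $\bX$.

\textit{Case $\cJ$.} Here $\bX\in\cJ$. Put $K=1$ and $\psi_\bc(x)=\overline cx$, and redefine $q\equiv0$, so that \eqref{D3} becomes \eqref{C3}.

\textit{Case $\cM$.} Here $\bX\in\cM$ and $\liminf a(t)>0$. For each $t$ there is $s\ge t$ with $a(s)\le2b(t)$. Applying \eqref{MR2} at $s$, we find $K\ge1$ with
\begin{equation}\label{MRb}
\P(Y>Kb(t))=o(\oF(t)).
\end{equation}
Put $\psi_\bc(x)=c_1x+2Kdb(x)$.

\begin{lem}\label{Lunif}
In either case, for each $\eta>0$ there are $A,\delta>0$ with the following property. For each $r\ge1$ there is $x_0>0$ such that, for all $\bc$ with $c_1>0$ and all $t\ge\psi_\bc(x_0)$,
\begin{multline*}
\P\big(\{L(\bc)>t\}\triangle\{c_1M>t\}\big)\\
\le\eta\,\P(\psi_\bc(Z)>t)+A\,\oF(t/c_1)\,\mathbf 1\big\{\widetilde c>c_1\max\{r,\delta q(t/c_1)\}\big\}.
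\end{multline*}
\end{lem}

\begin{proof}
Choose $s\ge1$ and $\delta\in(0,1/(4n))$ with
\[
\lambda G(s/2)<\eta/2,\qquad 4nK\delta\lambda|G'(0)|<\eta/2,
\]
and put $A=2\lambda/G(s)$. Given $r$, put $\ve=\delta/r$. Let $u=t/c_1$. The function $\psi_\bc$ is continuous and strictly increasing, and $\psi_\bc(x)\ge c_1x$. Hence $z=\psi_\bc^{-1}(t)$ lies in $[x_0,u]$, and $\P(\psi_\bc(Z)>t)=\oF(z)$. Each requirement below that $z$ be large is independent of $\bc$ and $t$. Together these requirements define $x_0$.

Define the exceptional event
\[
B_z=\{M>z,\ Y>\ve a(z)\}\cup
\begin{cases}\{M\le z<S\}&\text{in Case }\cJ,\\ \{Y>Kb(z)\}&\text{in Case }\cM.\end{cases}
\]
By Lemma~\ref{Lgrid} and the definition of $\cJ$, or by \eqref{MR1} and \eqref{MRb}, we have $\P(B_z)\le\eta\oF(z)/2$ for large $z$. Let $\Omega$ be the part of the symmetric difference outside $B_z$. We claim that on $\Omega$
\begin{equation}\label{onO}
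M>z,\qquad Y\le\ve a(z),\qquad |M-u|\le n\widetilde cY/c_1.
\end{equation}
The third inequality follows from \eqref{abel}, and the second follows from the first. The first is clear if $c_1M>t$, so suppose that $L(\bc)>t$. In Case $\cJ$, \eqref{abel} gives $S>z$, and so $M>z$. In Case $\cM$ it gives $c_1M>t-Kdb(z)=(t+c_1z)/2$, so that even
\begin{equation}\label{half}
M>(u+z)/2.
\end{equation}

Suppose that $u-z>sa(z)$. Then \eqref{half} holds on $\Omega$ in Case $\cJ$ as well. Indeed, $d\le n\overline c=nc_1u/z$ and $a(z)\le\min\{z,u-z\}$, whence
\[
\frac{dY}{c_1}\le\frac{a(z)u}{4z}=\frac14\Big(a(z)+(u-z)\frac{a(z)}z\Big)\le\frac{u-z}2,
\]
while $M+dY/c_1>u$ on $\Omega$ by \eqref{abel}. In both cases, therefore,
\[
\P(\Omega)\le\P(M>z+sa(z)/2)\le\eta\oF(z)/2
\]
for large $z$, as required.

Suppose now that $u-z\le sa(z)$. For large $z$,
\[
\P(\Omega)\le\P(M>z)\le A\oF(z+sa(z))\le A\oF(u),
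\]
which suffices if the indicator equals $1$. Otherwise $\widetilde c/c_1\le\max\{r,\delta q(u)\}$. On $\Omega$ we have $rY\le\delta a(z)$. In Case $\cM$ we also have, for large $z$,
\[
\delta q(u)Y\le\delta Ka(u)b(z)/b(u)\le2K\delta a(z).
\]
By \eqref{onO}, on $\Omega$ the variable $(M-z)/a(z)$ therefore lies in a deterministic subinterval of $(0,\infty)$ of length at most $4nK\delta$. Now $\P(M>z+xa(z))/\oF(z)\to\lambda G(x)$ uniformly in $x\ge0$, and $G$ has Lipschitz constant $|G'(0)|$ on $[0,\infty)$. By the choice of $\delta$, $\P(\Omega)\le\eta\oF(z)/2$ for large $z$.
\end{proof}

Models~A and B serve in AHK to place $C_1M$ in the Gumbel domain. The following lemma replaces that step.

\begin{lem}\label{Lanti}
Assume \eqref{C0}, and let $C_1$ be independent of $M$. If $0<h(t)\le t/2$ for large $t$ and $H(t-h(t))=O(H(t))$, then
\[
\lim_{\ve\downarrow0}\limsup_{t\to\infty}\frac{\P(|C_1M-t|\le\ve h(t))}{H(t)}=0.
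\]
\end{lem}

\begin{proof}
Let $\ve\le1/2$. For $c>0$ put $z=(t-h(t))/c$ and $y=h(t)/(ca(z))$. Then
\[
\{|cM-t|\le\ve h(t)\}=\{(1-\ve)y\le(M-z)/a(z)\le(1+\ve)y\}.
\]
Since $|G'|$ is a decreasing probability density on $(0,\infty)$, we have $|G'(x)|\le1/x$. Thus $G((1-\ve)y)-G((1+\ve)y)\le4\ve$ for every $y>0$. By uniform convergence, the event has probability at most $5\ve\oF(z)$ once $z\ge x_0$, where $x_0$ does not depend on $c$ or $t$. Integrating over the law of $C_1$ gives
\[
\P(|C_1M-t|\le\ve h(t))\le5\ve H(t-h(t))+\P(C_1>t/(2x_0)),
\]
and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{ThJ} and \ref{ThM}: sufficiency]
Condition on $\bC$ and apply Lemma~\ref{Lunif}. The left side of \eqref{sym} is at most
\[
\P(\psi_\bC(x_0)>t)+\eta\,\P(\psi_\bC(Z)>t)+A\,\P\big(\tC>C_1\max\{r,\delta q(t/C_1)\},\ C_1Z>t\big).
\]
Since $\psi_\bC(x_0)$ is at most a constant multiple of $\oC$, the first term is $o(H(t))$ by \eqref{C1}. The function $\psi_\bC$ does not depend on $\eta$ or $r$, and $\P(\psi_\bC(Z)>t)=O(H(t))$ by \eqref{C2} or \eqref{D2}. Divide by $H(t)$ and let $t\to\infty$, then $r\to\infty$, and then $\eta\downarrow0$. This proves \eqref{sym}, and Lemma~\ref{Lmix} gives \eqref{obj}.

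For non-negative weights $\tC\le n\oC$, so
\begin{equation}\label{tight}
\P(\tC>rC_1,\ C_1Z>t)\le\P(\tC Z>rt)\le\P(\oC Z>rt/n).
\end{equation}
Hence \eqref{C3} follows from \eqref{C2} and Lemma~\ref{Lmix}~ii).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{ThJ} and \ref{ThM}: necessity]
Suppose that $\P(L(\bC)>t)\sim\lambda H(t)$ throughout the class under consideration. We again take $q\equiv0$ in Case $\cJ$. Let $N\ge0$ have tail
\[
\P(N>x)=\min\{\lambda\oF(x),1/2\},\qquad x\ge0,
\]
let $\xi$ be uniform on $(0,1)$, and let $N,\xi,\bC$ be independent. The portfolio $\bX^0=(N,0,\ldots,0)$ belongs to the class, and we perturb it in three ways. For $0\le y\le x$ write
\[
v_k(x,y)=(x,y,\ldots,y,0,\ldots,0),
\]
with $k-1$ entries equal to $y$. At this point $L(\bC)$ takes the value $C_1x+T_ky$.

\medskip
\textit{Step 1: condition \eqref{C1}.} Fix $k\le n$ and $x>0$, and replace $\bX^0$ by $v_k(x,x)$ on $\{N=0\}$. The new portfolio stays in the class; for \eqref{MR2}, recall that $a\ge b(0)>0$. For $t>0$ the change increases $\P(L(\bC)>t)$ by
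\[
\P(N=0)\,\P(x(C_1+T_k)>t).
\]
This must be $o(H(t))$. Since $\P(N=0)\ge1/2$ and $k,x$ are arbitrary, \eqref{C1} follows.

\medskip
\textit{Step 2: conditions \eqref{C2} and \eqref{D2}.} In Case $\cJ$ put $w_k(x)=v_k(x/k,x/k)$. In Case $\cM$ fix $K>0$ and put $w_k(x)=v_k(x,Kb(x))$. Take $x_0>0$ so large that, for $x\ge x_0$, these vectors are defined and $\P(N>x)=\lambda\oF(x)$. The maximum over $k$ of the scalar product $\bC\cdot w_k(x)$ is $\oC x$ in Case $\cJ$ and $C_1x+KDb(x)$ in Case $\cM$.

By \eqref{C1}, the event $\{Z\le x_0\}$ contributes $o(H(t))$ to the probability in \eqref{C2} or \eqref{D2}. So if the condition fails, there are $k$ and $t_m\to\infty$ with
\[
\P(\bC\cdot w_k(Z)>t_m,\ Z>x_0)\ge(m^2+1)H(t_m),\qquad m\ge1.
\]
Choose $x_0<x_1<\cdots$ tending to infinity with $\oF(x_m)\le H(t_m)$, and set $\ve(x)=1/m$ on $(x_{m-1},x_m]$. Replace $\bX^0$ by $w_k(N)$ on the event $B=\{N>x_0,\ \xi\le\ve(N)\}$.

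We have $\P(\{N>t\}\cap B)=o(\oF(t))$. In Case $\cJ$, $S=N$ everywhere and $M=N$ outside $B$. In Case $\cM$, $M=N$ everywhere and $Y=0$ outside $B$. Moreover $Y>Ka(t)$ forces $N>t$, since $b(N)\le a(t)$ when $N\le t$. So the new portfolio belongs to the class. However,
\[
\P(L(\bC)>t_m)\ge\frac\lambda m\,\P(\bC\cdot w_k(Z)>t_m,\ x_0<Z\le x_m)\ge\lambda mH(t_m),
\]
a contradiction.

\medskip
\textit{Step 3: conditions \eqref{C3} and \eqref{D3}.} Since $\tC\le2\max_k|T_k|$, it suffices to prove, for $\sigma=\pm1$, all $k\ge2$ and all $\delta>0$, that
\begin{equation}\label{Tsig}
\lim_{r\to\infty}\limsup_{t\to\infty}\P\big(\sigma T_k>C_1\max\{r,\delta q(t/C_1)\}\,\big|\,C_1Z>t\big)=0.
\end{equation}
We take the signs in turn, $\sigma=1$ first, so that gains and losses of probability cannot cancel. The construction is the same for both.

Suppose that the limit in \eqref{Tsig} is $4p>0$. Choose $t_m\ge m$ at which the conditional probability with $r=m^2$ is at least $3p$, and at which $\P(C_1>t_m/m)\le pH(t_m)$; this is possible by Step~1. Choose $0=y_0<y_1<\cdots$ tending to infinity with $\oF(y_m)\le pH(t_m)$. Put $u_m=t_m/C_1$ and
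\[
E_m=\big\{\sigma T_k>C_1\max\{m^2,\delta q(u_m)\},\ m\le u_m\le y_m\big\}.
\]
Then
\begin{equation}\label{mass}
\E\big[\oF(u_m)\mathbf 1_{E_m}\big]\ge pH(t_m).
\end{equation}

Choose $\theta>0$ with $-\theta$ in the domain of $G$ and $G(-\theta)>2/p$. Let $\kappa=1-\theta$ in the Fr\'echet case and $\kappa=1/2$ in the Gumbel case. For large $u$ and $|x-u|\le\theta a(u)$ we have $\kappa u\le x\le2u$ and
\begin{equation}\label{loc}
a(x)\ge\kappa a(u),\qquad\text{and in Case $\cM$ also}\quad b(x)\ge\kappa b(u).
\end{equation}
For $x\le u$ the second inequality follows from the first, because $b(x)=\min\{\inf_{[x,u]}a,\,b(u)\}$. For $x>u$ it follows from monotonicity.

Set $K=2\theta/(\kappa\delta)$, and now let $\ve(x)=1/m$ on $(2y_{m-1},2y_m]$. Take $x_0>0$ with $a(x)\le x$ for $x>x_0$. Put $g(x)=0$ for $x\le x_0$, and for $x>x_0$ put
\[
g(x)=\begin{cases}\ve(x)a(x)&\text{in Case }\cJ,\\ \min\{\ve(x)a(x),Kb(x)\}&\text{in Case }\cM.\end{cases}
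\]
We check that $\bX=v_k(N,g(N))$ belongs to the class. As $g=o(a)$, we have $\oF(x+ng(x))\sim\oF(x)$ as $x\to\infty$. For small $\eta>0$ and large $t$, the inequality $x+ng(x)>t$ therefore forces $x>t-\eta a(t)$. Indeed, such an $x$ exceeds $t/(n+1)$, and $x\le t-\eta a(t)$ would give
\[
\frac{\oF(x)}{\oF(x+ng(x))}\ge\frac{\oF(t-\eta a(t))}{\oF(t)}\to G(-\eta)>1.
\]
Since $M=N\le S\le N+ng(N)$, letting $\eta\downarrow0$ shows that $\bX\in\cJ$. In Case $\cM$, Lemma~\ref{Lgrid} now gives \eqref{MR1}. This in turn gives \eqref{MR2}, because $Y>Ka(t)$ again forces $N>t$.

For this portfolio $L(\bC)=C_1N+T_kg(N)$. Let $m$ be large and $|x-u_m|\le\theta a(u_m)$. On $E_m$ we have $x_0<x\le2y_m$, and so $\ve(x)\ge1/m$. By \eqref{loc}, $|T_k|\ve(x)a(x)\ge m\kappa C_1a(u_m)$, and in Case $\cM$ also $|T_k|Kb(x)\ge K\kappa\delta C_1a(u_m)$. Hence
\begin{equation}\label{push}
|T_k|g(x)\ge2\theta C_1a(u_m)\quad\text{on }E_m,\text{ whenever }|x-u_m|\le\theta a(u_m).
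\end{equation}

Let $\sigma=1$. By \eqref{push} and $T_k>0$, we have $L(\bC)>t_m$ on $E_m\cap\{N>u_m-\theta a(u_m)\}$. Since $u_m\ge m$ on $E_m$, relations \eqref{mda} and \eqref{mass} give
\[
\liminf_{m\to\infty}\frac{\P(L(\bC)>t_m)}{H(t_m)}\ge\lambda pG(-\theta)>2\lambda.
\]
This contradiction proves \eqref{Tsig} for $\sigma=1$.

Let $\sigma=-1$. With $T_k^+=\max\{T_k,0\}$, consider the weights
\[
\bC'=\Big(C_1,\frac{T_k^+}{k-1},\ldots,\frac{T_k^+}{k-1},0,\ldots,0\Big),
\]
with $k-1$ equal entries after $C_1$. The values of $\oC$, $D$ and $\tC$ for $\bC'$ are, respectively,
\[
\max\{C_1,(C_1+T_k^+)/k\}\le\oC,\qquad T_k^+\le D,\qquad T_k^+/(k-1).
\]
By Steps~1 and 2 and the case $\sigma=1$, the vector $\bC'$ satisfies all three conditions of the theorem. The sufficiency part gives \eqref{sym} for $\bC'$. Since $L(\bC)\le L(\bC')$ for our portfolio,
\[
\P(L(\bC)>t,\ C_1N\le t)=o(H(t)).
\]
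On the other hand, \eqref{push} gives $L(\bC)\le t_m<C_1N$ on $E_m\cap\{u_m<N\le u_m+\theta a(u_m)\}$. Lemma~\ref{Lmix}, \eqref{mda} and \eqref{mass} now yield
\[
\limsup_{m\to\infty}\frac{\P(L(\bC)>t_m)}{H(t_m)}\le\lambda-\lambda p(1-G(\theta))<\lambda,
\]
again a contradiction.
\end{proof}

\noindent\textbf{Remark 4:} Necessity persists if the tail ratios $\lambda_i=\lim\P(X_i>t)/\oF(t)$ are prescribed, with $\lambda_1=1$ and $\sum_i\lambda_i=\lambda$. It suffices to move the largest entry of each test portfolio to position $i$ with probability $\lambda_i/\lambda$. One may then also replace $H(t)$ by $\P(C_1X_1>t)$ in the assumed equivalence. To see this, carry out Step~1 for $k=1$ with the new entry in position $2$. This leaves $X_1$ unchanged, and $\P(C_1X_1>t)\le H(t)$, so \eqref{C0} follows. The two normalisations are then equivalent by Lemma~\ref{Lmix}.

\begin{proof}[Proof of Theorem~\ref{ThD}]
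We use the splitting of Mitra and Resnick (2009) and AHK. Put $U=C_1M$ and $R=L(\bC)-U$, so that $|R|\le nV$. By Lemma~\ref{Lmix}, $\P(U>t)\sim\lambda H(t)$. For $h=h(t)>0$ and $\ve>0$, the event $\{U+R>t\}\triangle\{U>t\}$ is contained in
\begin{equation}\label{split}
\{R>h\}\cup\{U>t-h,\ |R|>\ve h\}\cup\{|U-t|\le\ve h\}.
\end{equation}

i) Take $h(t)=t/2$. By Lemma~\ref{Lmix}, $H$ is regularly varying, so the first two events have probability $o(H(t))$. Lemma~\ref{Lanti} controls the third, and \eqref{obj} follows. If $\oF$ is slowly varying, the proof of Lemma~\ref{Lmix} still applies and shows that $H$ is slowly varying. All three events then have probability $o(H(t))$ for $\ve=1$.

Conversely, let the weights be non-negative and let \eqref{obj} hold. Then $R\ge V\ge0$, and Lemma~\ref{Lgrid} gives
\[
\P(V>t)\le\P(U>t,\ R>t)+\P(U\le t<U+R)=o(H(t)).
\]

ii) Take $h(t)=nKa(t)$ and $t'=t-h(t)$. By \eqref{wMR}, the first event in \eqref{split} has probability $o(H(t))$. Since $a(t')\sim a(t)$, for large $t$ the second has probability at most
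\[
\P(U>t',\ V>\ve Ka(t')/2)=o(H(t'))=o(H(t)),
\]
by \eqref{wMR} and \eqref{shift}. Lemma~\ref{Lanti} again controls the third.

It remains to derive \eqref{shift} from \eqref{rega}. Fix $x>0$, choose $c_0\in(0,1]$ with $\P(C_1>2c_0)>0$, and let $t$ be large. If $c\ge c_0$ and $u=t/c\ge x_0$, then \eqref{rega} gives $a(t)/c\le Aa(u)/c_0$; use the lower bound for $c\le1$ and the upper bound for $c>1$. By \eqref{mda} there is a constant $A'$ with
\[
\oF\big((t-xa(t))/c\big)\le A'\,\oF(t/c).
\]
After enlarging $A'$, this holds for all $c\ge c_0$, since $\oF$ is bounded away from zero on bounded sets. For $c<c_0$ the left side is at most $\oF(t/(2c_0))\le H(t)/\P(C_1>2c_0)$. Integrating over the law of $C_1$ gives \eqref{shift}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cconst}]
Here $H=\oF$. Conditions \eqref{C3} and \eqref{D3} hold because the conditioning event is independent of $\bC$.

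i) If $\oC=1$ almost surely, then \eqref{C1} and \eqref{C2} are trivial. Otherwise $\P(\oC>y)>0$ for some $y>1$. Then \eqref{C2} fails, since $\oF(t/y)/\oF(t)\to\infty$.

ii) Assume \eqref{D2}. By the definition of $b$ there are $t_m\to\infty$ with $a(t_m)\le2b(t_m)$. Fix $K>0$ and $d\ge0$. For large $m$ and all $x>t_m-Kda(t_m)$, the argument for \eqref{loc} gives $b(x)\ge b(t_m)/2\ge a(t_m)/4$, and so $x+4Kdb(x)>t_m$. By Fatou's lemma,
\[
\E e^{KD}\le\liminf_{m\to\infty}\frac{\P(Z+4KDb(Z)>t_m)}{\oF(t_m)}<\infty.
\]

Conversely, let all these moments be finite. The von Mises representation provides a constant $A$ with
\[
\oF(z)\le Ae^{(t-z)/b(z)}\,\oF(t),\qquad 1\le Ae^{t/b(0)}\,\oF(t),\qquad 0\le z\le t.
\]
If $t\ge Kdb(0)$, apply the first bound to the solution $z$ of $z+Kdb(z)=t$. Otherwise apply the second. In both cases $\P(Z+Kdb(Z)>t)\le Ae^{Kd}\,\oF(t)$, and integration gives \eqref{D2}. Condition \eqref{C1} follows from the second bound, $\oC\le1+D$ and Markov's inequality.
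\end{proof}

\begin{proof}[Proof of Corollary~\ref{Crec}]
The weights are non-negative, so only \eqref{C1} and \eqref{C2} matter.

i) Condition \eqref{C1} is trivial. Since $C_i\le1$, we have $1-\oC\ge(1-C_1)/n$. Under either model there is $A$ such that $\P(C_1>1-nx)\le A\,\P(C_1>1-x)$ for all $x>0$. Hence $\P(\oC>y)\le A\,\P(C_1>y)$ for all $y$, and conditioning on $Z$ gives \eqref{C2}.

ii) Here $\P(C_1>y)\le\P(\oC>y)\le n\P(C_1>y)$. So \eqref{C2} always holds, and \eqref{C1} is equivalent to \eqref{C0}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Clog}]
Condition \eqref{C0} holds by Remark~1. Let $s_i^2\le s_1^2$ for all $i$. For a sufficiently small $\gamma\in(0,1]$ and some $A$, the variable $W=\max\{C_1,\gamma\tC\}$ satisfies $\P(W>y)\le A\,\P(C_1>y)$ for all $y$. This gives \eqref{C1}, since $\oC\le W/\gamma$, and also $\P(WZ>t)\le AH(t)$. The first inequality in \eqref{tight} and Lemma~\ref{Lmix} then give \eqref{C3}, and hence \eqref{D3}. With $K'=nK/\gamma$ we have
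\[
C_1Z+KDb(Z)\le W(Z+K'b(Z)),
\]
and for some constant $A'$ and all $y>0$,
\[
\P(Z+K'b(Z)>y)\le\oF(y-K'a(y))\le A'\,\oF(y).
\]
Conditioning on $W$ proves \eqref{D2}.

Conversely, let $\bC$ be admissible, and let $\ve\in(0,1)$. Since $a(x)$ is of order $x/\log x$, we have $b(x)\ge x^{1-\ve}$ for large $x$. As $C_i\le D\le n\oC$ for $i\ge2$, conditions \eqref{C1} and \eqref{D2} give $\P(C_iZ^{1-\ve}>t)=O(\P(C_1Z>t))$. Both products are Log-normal. If $\tau^2$ is the variance of $\log Z$, it follows that $s_i^2+(1-\ve)^2\tau^2\le s_1^2+\tau^2$. Let $\ve\downarrow0$.
\end{proof}

\end{document}
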